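\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bL}{\overline{\Lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{On randomized preconditioners in Metropolis--Hastings algorithms}
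\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian proposal in $d$ dimensions has a whole matrix to be tuned, and the best matrix usually depends on the position. We study Metropolis--Hastings algorithms that draw this matrix afresh at every iteration. If it is drawn independently of the state, then on some polytopes with $O(d)$ facets random walk and Langevin proposals have relaxation time $\Omega(d^2)$, whatever the randomizing distribution. We show that building the matrix sequentially, from noisy copies of the current state, breaks this barrier. For every target whose potential is a given sum of $n$ convex functions of linear forms, we construct an affine-invariant, exactly reversible kernel that mixes from a warm start in $\tO(d)$ iterations. Each iteration costs $\tO(1)$ weighted least-squares computations, and neither smoothness nor strong convexity is assumed. The class contains log-concave generalized linear model posteriors and uniform distributions on polytopes. If the Hessian of the potential is within a factor $\kappa$ of that of a given sum of self-concordant functions of linear forms, then $\tO(\kappa)$ random matrices and $\tO(\kappa\sqrt d)$ gradient evaluations suffice from a warm start. Throughout, $\tO$ hides powers of the logarithms of $n$, $\kappa$, the warmness, the accuracy and the range of the standard deviations of the linear forms.
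\end{abstract}

\section{Introduction}

The efficiency of a Metropolis--Hastings algorithm depends on how well its proposal fits the target distribution $\pi$ near the current state. \citet{grazzi2026} showed that a poor choice of step size does much less harm when the step size is redrawn at every iteration. They closed by asking what can be gained by randomizing a diagonal or dense preconditioning matrix. This paper addresses that question.

The natural hope is that a random matrix can do the work of a position-dependent one. Position-dependent proposals \citep{girolami2011} follow the local geometry, but the forward and reverse moves then use different matrices. The mismatch enters the acceptance ratio, and the usual analyses shorten the step by a power of $d$ to control it. A matrix drawn independently of the state causes no mismatch, but it has no reason to fit the local geometry.

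A third possibility goes back to the `crumbs' of \citet{neal2003}. One observes the current state with Gaussian noise, chooses the precision of a second observation from the first, and so on. The resulting matrix depends strongly on the state. Nevertheless the rule that chose it cancels from the acceptance ratio, just as a sequential experimental design cancels from a posterior. We give a way to analyze such schemes, and a rule that provably improves on every independent randomization in the worst case.

\subsection{Main contributions}

We first show that independent randomization has a hard limit. On some polytope with at most $4d$ facets, every Metropolis--Hastings kernel with state-independent increments has spectral gap $O(d^{-2})$. This holds even if the law of the increments is tailored to the target (Proposition~\ref{prop:lower}).

Our main result, Theorem~\ref{thm:main}, concerns all targets of the form
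\[
\pi(x)\propto\exp\Big(-\sum_{k=1}^n\varphi_k(a_k^\top x)\Big),\qquad \varphi_k:\RR\to(-\infty,\infty]\ \text{convex}.
\]
Kinks, hard constraints and arbitrarily light tails are allowed. We construct a sequentially randomized kernel that satisfies a weak Poincar\'e inequality with constant $\tO(d)$, and therefore mixes from a warm start in $\tO(d)$ iterations. The data enter the iteration count only through the logarithms of $n$ and of the standard deviations of the forms $a_k^\top x$. For uniform distributions on polytopes, the earlier bounds known to us for walks with a comparable cost per iteration are all at least $d^{5/3}$.

Theorem~\ref{thm:rel} treats potentials that are accessed only through values and gradients, and whose Hessian is within a factor $\kappa$ of that of a given self-concordant sum of the above form. From a warm start, $\tO(\kappa)$ random matrices and $\tO(\kappa\sqrt d)$ gradient evaluations suffice. This is the minimax warm-start rate of the Metropolis-adjusted Langevin algorithm (MALA) for a constant metric \citep{wu2022}. Within this class, therefore, position dependence adds only logarithmic factors to the number of gradient evaluations.

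Both theorems rest on one observation. The mean of the random matrix is the Fisher information that the crumbs carry about the state, and this mean is all that the convergence analysis needs to know about them. The matrix need not vary smoothly, or even continuously, with the crumbs.

\subsection{Related literature}

For scalar randomization, \citet{qin2026} obtained a spectral gap of order $(\kappa\sqrt d)^{-1}$, up to logarithms, for MALA on smooth strongly log-concave targets. Fixed and learned preconditioners are studied by \citet{hird2025} and \citet{hird2026}. \citet{bourabee2024} draw tuning parameters conditionally on the state and correct for this in the acceptance ratio. Adaptive Gaussian crumbs were proposed for slice sampling by \citet{neal2003} and developed by \citet{thompson2010}; we know of no mixing bounds for them. They can also be read as a discrete stochastic localization with an adapted control matrix \citep{eldan2013,cheneldan2022}.

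A single crumb of fixed precision gives the auxiliary samplers of \citet{titsias2018} and the proximal sampler \citep{lst2021,ccsw2022}, which has a non-Euclidean version \citep{gopi2023}. Our use of Gaussian concentration to justify a linearized proposal follows \citet{fan2023}. Our weights are approximate optimal designs \citep{kiefer1960}, computed by a reweighting in the spirit of \citet{cohen2019}. They are used in rounds that resemble phased elimination for linear bandits \citep{lattimore2020}.

For a polytope with $n>d$ facets, warm-start iteration bounds for affine-invariant walks include $O(nd)$ \citep{kannan2012}, $\tO(n^{1/2}d^{3/2})$ and $\tO(d^{5/2})$ \citep{cdwy2018}, $\tO(d^2)$ \citep{laddha2020}, $\tO(nd^{2/3})$ \citep{leevempala2018} and $\tO(n^{1/3}d^{4/3})$ \citep{gatmiry2024}. Under relative smoothness and convexity, the bounds of \citet{kook2024} and \citet{srinivasan2025} are at least linear in $d$. Bounds for data augmentation in regression models depend polynomially on the sample size or on the scale of the design and prior \citep{leezhang2024,ascolani2025}. General log-concave samplers use $\tO(d^2)$ cheaper steps from a warm start, once the target has been put in nearly isotropic position \citep[see][]{kook2026}. Our algorithm needs no such preprocessing, but we do not claim a better arithmetic cost for targets that are already isotropic.

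\section{MCMC algorithms with a randomized preconditioner}

\subsection{Targets}

Let $a_1,\dots,a_n$ be nonzero vectors spanning $\RR^d$. Let each $\varphi_k$ be convex and finite on an open interval $I_k$, and equal to $+\infty$ outside it. Put
\[
\Psi(x):=\sum_{k=1}^n\varphi_k(a_k^\top x),\qquad \cD:=\{\Psi<\infty\}.
\]
The target is a probability distribution $\pi\propto e^{-U}$ with $\{U<\infty\}=\cD$. We work under one of two assumptions.

\begin{assumption}\label{ass:glm}
$U=\Psi$. In this case we set $\kappa:=1$ and $\nabla U(x):=\sum_k\varphi_k'(a_k^\top x)a_k$, where $\varphi_k'$ is the right derivative.
\end{assumption}

\begin{assumption}\label{ass:rel}
Each $\varphi_k$ is self-concordant, in the sense that $\varphi_k\in C^2(I_k)$, $\varphi_k''>0$, and $(\varphi_k'')^{-1/2}$ is $1$-Lipschitz and tends to $0$ at any finite endpoint of $I_k$. Moreover $U\in C^2(\cD)$ and, for some $\kappa\ge1$,
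\[
\kappa^{-1}\nabla^2\Psi\preceq\nabla^2U\preceq\nabla^2\Psi\quad\text{on }\cD.
\]
\end{assumption}

In both cases $\pi$ is log-concave. We let $\Gamma\ge1$ be any number such that
\[
\Gamma^{-2}\le\Var_\pi(a_k^\top x)\le\Gamma^2,\qquad k=1,\dots,n.
\]
We write $|u|_B^2:=u^\top Bu$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Independent and sequential randomization}\label{sec:seq}

The direct extension of \citet{grazzi2026} draws a matrix from a fixed distribution and uses it to precondition a random walk or Langevin proposal. The matrix may be kept as an auxiliary variable or integrated out of the acceptance ratio. We call either version an \emph{independent randomization}.

A \emph{sequential randomization} at the state $x$ is a vector of crumbs $Y=(y_0,\dots,y_R)$ generated by
\[
y_r\mid y_0,\dots,y_{r-1}\sim\cN(x,B_r^{-1}).
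\]
Here each $B_r$ is a measurable function of $y_0,\dots,y_{r-1}$ only, and lies between two fixed positive definite matrices. We write $\PP_x$ and $\EE_x$ for the law of $Y$, and set
\[
\Lambda:=\sum_{r=0}^RB_r,\qquad m:=\Lambda^{-1}\sum_{r=0}^RB_ry_r,\qquad \bL(x):=\EE_x\Lambda.
\]
The matrix $\Lambda^{-1}$ is the random preconditioner. The density of $Y$ is proportional to
\begin{equation}\label{eq:lik}
\prod_{r=0}^R(\det B_r)^{1/2}\exp\big(-\tfrac12|y_r-x|_{B_r}^2\big),
\end{equation}
and the determinants do not involve $x$. So if $X\sim\pi$, the conditional law of $X$ given $Y$ is
\begin{equation}\label{eq:post}
\pi_Y(dz)\propto\exp\big(-U(z)-\tfrac12|z-m|_\Lambda^2\big)\,dz.
\end{equation}
Drawing $Y$ and then applying any $\pi_Y$-reversible kernel gives a $\pi$-reversible kernel.

\subsection{A sequentially randomized kernel}

We measure the nonlinearity of $\varphi_k$ on $[t-s,t+s]$ by
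\[
\Delta_k(t,s):=\begin{cases}\varphi_k'(t+s)-\varphi_k'(t-s)&\text{if }[t-s,t+s]\subset I_k,\\ +\infty&\text{otherwise.}\end{cases}
\]
This quantity is monotone under inclusion of intervals. The algorithm has one integer parameter $\ell\ge1$, from which we define
\[
R:=2\ell,\qquad \rho:=4\sqrt\ell,\qquad \delta_r:=2^{\ell-r},
\]
and
\begin{equation}\label{eq:par}
(\theta,h):=\begin{cases}\big(6\sqrt{d\ell^3},\ 1\big)&\text{under Assumption \ref{ass:glm}},\\[2pt] \big(20\rho,\ (48\ell\sqrt d)^{-1}\big)&\text{under Assumption \ref{ass:rel}},\end{cases}\qquad N:=\lceil15(1+h^{-1})\rceil.
\end{equation}

Algorithm~\ref{alg:prec} maintains a set of active terms. In round $r$ it tries to observe each active form $a_k^\top x$ with standard deviation at most $\delta_r$, using weights $c_k$ of small total mass. The weight of a term is capped at a level $b_k$ proportional to its nonlinearity over the current confidence interval. A term that reaches its cap has supplied enough precision to be linearized later, and it is retired.

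\begin{algorithm}[ht]
\caption{Drawing the preconditioner at $x$}\label{alg:prec}
\begin{algorithmic}[1]
\State $A_0=\{1,\dots,n\}$, \ $B_0=\delta_0^{-2}\sum_{k=1}^na_ka_k^\top$, \ $y_0\sim\cN(x,B_0^{-1})$
\For{$r=1,\dots,R$}
\State $b_k=\theta\delta_r\,\Delta_k(a_k^\top y_{r-1},4\rho\delta_r)$ and $c_k=\min(1/n,b_k)$ for $k\in A_{r-1}$
\State write $B(c)=B_0+\delta_r^{-2}\sum_{k\in A_{r-1}}c_ka_ka_k^\top$
\While{$T=\{k\in A_{r-1}:c_k<b_k,\ a_k^\top B(c)^{-1}a_k>\delta_r^2\}$ is nonempty}
\State $c_k\gets\min(2c_k,b_k)$ for all $k\in T$
\EndWhile
\State $B_r=B(c)$, \ $A_r=\{k\in A_{r-1}:c_k<b_k\}$, \ $y_r\sim\cN(x,B_r^{-1})$
\EndFor
\State \Return $\Lambda$, $m$, $A_R$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mh} then makes $N$ Langevin-type moves with preconditioner $\Lambda^{-1}$ and step size $h$. We denote its transition kernel by $P_\ell$.

\begin{algorithm}[ht]
\caption{One iteration of $P_\ell$ from $x\in\cD$}\label{alg:mh}
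\begin{algorithmic}[1]
\State run Algorithm~\ref{alg:prec} at $x$, and \Return $x$ if $A_R\ne\emptyset$
\State $Q=(1+h^{-1})\Lambda$
\For{$j=1,\dots,N$}
\State $y_*\sim\cN(x,h\Lambda^{-1})$
\If{$y_*\in\cD$}
\State $x'\sim\gamma:=\cN\big(\frac{y_*+hm}{1+h}-Q^{-1}\nabla U(y_*),\ Q^{-1}\big)$
\State $x\gets x'$ with probability $\min\big(1,\exp\{U(x)-U(x')+\nabla U(y_*)^\top(x'-x)\}\big)$
\EndIf
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

Neither algorithm refers to a Euclidean structure on $\RR^d$, so $P_\ell$ is affine-invariant. We write $b_{k,r}$ and $c_{k,r}$ for the cap and the final weight of term $k$ in round $r$.

\begin{lemma}\label{lem:design}
The inner loop of Algorithm~\ref{alg:prec} makes at most $\lceil\log_2n\rceil$ passes. Moreover,
\[
c_{k,r}\le\min(2,b_{k,r}),\qquad \sum_{k\in A_{r-1}}c_{k,r}\le1+d\lceil\log_2n\rceil,\qquad B_0\preceq B_r\preceq3\cdot4^rB_0,
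\]
and $a_k^\top B_r^{-1}a_k\le\delta_r^2$ for all $r\ge0$ and $k\in A_r$.
\end{lemma}

\begin{proof}
If $B\succeq waa^\top$ is invertible, then $w\,a^\top B^{-1}a\le1$. This gives the last claim for $r=0$; for $r\ge1$ it is the exit condition of the loop. It also shows that $c_k<1$ for $k\in T$. Hence $c_{k,r}\le2$, which gives the bound on $B_r$.

The weights increase from pass to pass, so $T$ decreases. An index that belongs to $T$ in pass $j$ therefore enters that pass with $c_k=2^{j-1}/n<1$, and so $j\le\lceil\log_2n\rceil$. The initial total weight is at most $1$, and each pass adds at most
\[
\sum_{k\in T}c_k\le\sum_{k\in T}\frac{c_k}{\delta_r^2}\,a_k^\top B(c)^{-1}a_k\le\operatorname{tr}\big(B(c)^{-1}B(c)\big)=d.\qedhere
\]
\end{proof}

One iteration thus forms and factorizes $O(\ell\log 2n)$ weighted Gram matrices, each in $O(nd^2)$ operations together with its $n$ quadratic forms. It also uses $O(\ell)$ evaluations of each $\varphi_k'$ and $O(N)$ evaluations of $U$ and $\nabla U$. Under Assumption~\ref{ass:glm}, $N=30$.

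\begin{lemma}\label{lem:rev}
The kernel $P_\ell$ is $\pi$-reversible and positive on $L^2(\pi)$. Given $Y$, one pass of the loop in Algorithm~\ref{alg:mh} is a $\pi_Y$-reversible positive kernel $K_Y$, where we set $K_Y:=I$ if $A_R\ne\emptyset$.
\end{lemma}

\begin{proof}
Put $Y'=(Y,y_*)$, and suppose that $A_R=\emptyset$ and $y_*\in\cD$. By \eqref{eq:post}, the conditional law $\pi_{Y'}$ has density
\begin{equation}\label{eq:w}
w\propto e^{-V},\qquad V(z):=U(z)-\nabla U(y_*)^\top z,
\end{equation}
with respect to $\gamma$. Lines 6--7 are the independence Metropolis--Hastings kernel for $\pi_{Y'}$ with proposal $\gamma$. Its accepted moves have the symmetric flux $\min(w(z),w(z'))\gamma(dz)\gamma(dz')$. It is positive because
\[
\iint f(z)f(z')\min(w(z),w(z'))\,\gamma(dz)\gamma(dz')=\int_0^\infty\Big(\int_{\{w>t\}}f\,d\gamma\Big)^2dt
\]
and rejections contribute a nonnegative term. For all other $Y'$ the state is unchanged. Reversibility and positivity are preserved by averaging over $y_*$, by taking the $N$th power, and by averaging over $Y$.
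\end{proof}

\section{Poincar\'e inequality analysis}

\subsection{Dirichlet forms \& weak Poincar\'e inequalities}

For a $\pi$-reversible kernel $P$ let $\cE(P,f):=\frac12\int(f(z)-f(x))^2\pi(dx)P(x,dz)$, and put $\osc(f):=\sup f-\inf f$. We study weak Poincar\'e inequalities \citep{andrieu2022} of the form
\begin{equation}\label{eq:wpi}
\Var_\pi(f)\le s\,\cE(P,f)+\beta\osc(f)^2\qquad\text{for all bounded }f,
\end{equation}
with $s\ge1$. If $P$ is positive, then $\Var_\pi(Pf)\le\Var_\pi(f)-\cE(P,f)$. Since $\osc(Pf)\le\osc(f)$, iterating \eqref{eq:wpi} gives
\begin{equation}\label{eq:decay}
\Var_\pi(P^jf)\le e^{-j/s}\Var_\pi(f)+\beta\osc(f)^2.
\end{equation}

We use three standard facts about log-concave distributions. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). A log-concave density on $\RR$ with standard deviation $\sigma$ is bounded by $1/\sigma$ \citep[Lemma 5.5]{lovasz2007}. Finally, a probability density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\succ0$, satisfies
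\begin{equation}\label{eq:BL}
\Var(g)\le\EE\big[\nabla g^\top(\nabla^2W)^{-1}\nabla g\big]
\end{equation}
\citep{brascamp1976}. If $W-\frac12|\cdot|_\Lambda^2$ is merely convex, the same holds with $\Lambda$ in place of $\nabla^2W$.

\subsection{A barrier for independent randomization}

For a uniform target the gradient of the potential vanishes on the support. Independently randomized random walk and Langevin proposals then have state-independent increments, in both the auxiliary-variable and the marginalized versions. The next result applies to all of them. The polytope comes from the construction of \citet{ball1991}.

\begin{proposition}\label{prop:lower}
For every $d$ there is a polytope $S\subset\RR^d$ with at most $4d$ facets whose uniform distribution $\pi$ has the following property. Let $P$ be $\pi$-reversible, and suppose that for some probability measure $\nu$ we have $P(x,A)\le\nu(A-x)$ whenever $x\in S\setminus A$. Then there is an $f$ with $|f|\le1$, $\Var_\pi(f)\ge1/12$ and $\cE(P,f)\le Cd^{-2}$. In particular, \eqref{eq:wpi} with $\beta\le1/100$ forces $s\ge cd^2$.
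\end{proposition}

\begin{proof}
By \citet{kashin1977} there are two orthonormal bases, listed together as $a_1,\dots,a_{2d}$, such that $\sum_k|a_k^\top u|\ge c\sqrt d\,|u|$ for all $u$. By Minkowski's existence theorem \citep[Section 8.2]{schneider2014} there is a symmetric polytope $S$ of volume $1$ whose surface area measure is $\alpha\sum_k(\delta_{a_k}+\delta_{-a_k})$ for some $\alpha>0$.

Let $L=\{x:\max_k|a_k^\top x|\le1\}$. Central $d$-dimensional sections of $[-1,1]^{2d}$ have volume at least $2^d$ \citep{vaaler1979}, so $\vol(L)^{1/d}\ge\sqrt2$. Minkowski's first inequality bounds the mixed volume of $S,\dots,S,L$ below by $\vol(L)^{1/d}$. That mixed volume is at most $4\alpha$, so $\alpha\ge\sqrt2/4$.

The function $v(u)=\vol(S\cap(S-u))$ is log-concave with $v(0)=1$. Its derivative at $0$ in the direction $u$ is $-\alpha\sum_k|a_k^\top u|$. Hence $v(u)\le e^{-c\sqrt d|u|}$, and
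\[
\sum_{i=1}^d\cE(P,x_i)\le\frac12\int|u|^2v(u)\,\nu(du)\le\frac Cd.
\]
Since $\pi$ has entropy $0$, comparison with a Gaussian gives $\sum_i\Var_\pi(x_i)\ge cd$. So some $i$ has $\cE(P,x_i)\le Cd^{-2}\Var_\pi(x_i)$. Let $f$ be $x_i/\Var_\pi(x_i)^{1/2}$ truncated to $[-1,1]$. Truncation does not increase $\cE$. The untruncated variable is symmetric with density at most $1$, so $\Var_\pi(f)\ge1/12$.
\end{proof}

\subsection{The mean preconditioner controls convergence}

The following bound holds for every sequential randomization. For one crumb of fixed precision it is the known bound for the proximal sampler \citep{ccsw2022}. The proof uses only the Cram\'er--Rao inequality and the symmetry of maximal correlation.

\begin{proposition}\label{prop:fisher}
Let $\pi_0$ be a probability measure on $\RR^d$ such that
\begin{equation}\label{eq:weighted}
\Var_{\pi_0}(g)\le H\int\nabla g^\top\bL^{-1}\nabla g\,d\pi_0
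\end{equation}
for all bounded $g\in C^1(\RR^d)$. If $X\sim\pi_0$ and $Y\sim\PP_X$, then for all bounded $f$,
\[
\Var(f(X))\le(1+H)\,\EE\Var(f(X)\mid Y).
\]
\end{proposition}

\begin{proof}
Put $\psi(Y)=\EE[f(X)\mid Y]$ and $g(x)=\EE_x\psi$. The uniform bounds on $B_r$ allow us to differentiate \eqref{eq:lik} under the integral. Thus $g\in C^1$ and $\nabla g(x)=\EE_x[\psi Z]$, where $Z=\sum_rB_r(y_r-x)$. The summands of $Z$ are martingale differences with conditional covariances $B_r$. So $\EE_xZ=0$ and $\EE_xZZ^\top=\bL(x)$, and the Cauchy--Schwarz inequality gives
\[
\nabla g(x)^\top\bL(x)^{-1}\nabla g(x)\le\Var_x(\psi).
\]
By \eqref{eq:weighted} and the law of total variance, $\Var(g)\le H(\Var(\psi)-\Var(g))$. That is, $\Var(g)\le\frac H{1+H}\Var(\psi)$. Also $\Var(\psi)=\Cov(f,g)\le(\Var(f)\Var(g))^{1/2}$. Together these give $\Var(\psi)\le\frac H{1+H}\Var(f)$, which is the claim.
\end{proof}

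To verify \eqref{eq:weighted} without smoothness we use second differences in place of the Hessian. The next lemma is a Poincar\'e version of the cross-ratio isoperimetric inequality of \citet{lovasz2007}.

\begin{lemma}\label{lem:needle}
Let $\cK\subset\cD$ be a compact convex set with nonempty interior, and let $\pi_\cK=\pi(\cdot\mid\cK)$. Put
\[
\cM_x:=\{u:\ x\pm u\in\cK,\ \ U(x+u)+U(x-u)-2U(x)\le1\}.
\]
Let $G$ be a continuous field of positive definite matrices with $u^\top G(x)u\le H$ for all $x\in\cK$ and $u\in\cM_x$. Then $\Var_{\pi_\cK}(g)\le64H\int\nabla g^\top G^{-1}\nabla g\,d\pi_\cK$ for all $g\in C^1(\RR^d)$.
\end{lemma}

\begin{proof}
Let $v=H\,\nabla g^\top G^{-1}\nabla g$, so that $(u^\top\nabla g(x))^2\le v(x)$ for $u\in\cM_x$. We use the localization lemma in the following form \citep[Corollary 2.4]{kls1995}. If $f_1,f_2$ are continuous on $\cK$ with $\int_\cK f_1=0$ and $\int_\cK f_2>0$, then the same two relations hold on some segment in $\cK$, weighted by the $(d-1)$th power of a nonnegative affine function. Apply this to $f_1=(g-\pi_\cK g)e^{-U}$ and $f_2=((g-\pi_\cK g)^2-64v)e^{-U}$. It then suffices to prove $\Var_p(g)\le64\int vp$ for every probability density $p$ on a segment in $\cK$ such that $-\log p-U$ is convex.

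Parametrize the segment by arc length, with unit direction $e$ and distribution function $F$. The function $J=p\circ F^{-1}$ is positive and concave on $(0,1)$. Fix an interior point $t$ and let $\mu=\min(F(t),1-F(t))$. By concavity,
\[
\tfrac23p(t)\le J(q)\le\tfrac43p(t)\qquad\text{whenever }|q-F(t)|\le\mu/3.
\]
Put $r=\mu/(4p(t))$. The upper bound shows that $t\pm r$ lie in the segment, with $|F(t\pm r)-F(t)|\le\mu/3$. The lower bound then shows that the second difference of $-\log p$ at $t$ with spacing $r$ is at most $2\log(3/2)<1$. The second difference of $U$ is no larger, so $re\in\cM_t$ and $r^2g'(t)^2\le v(t)$.

In terms of $\tilde g=g\circ F^{-1}$ this reads $\min(q,1-q)^2\tilde g'(q)^2\le16\,v(F^{-1}(q))$. Hardy's inequality on each half of $(0,1)$ now gives
\[
\Var_p(g)\le\int_0^1\big(\tilde g(q)-\tilde g(\tfrac12)\big)^2dq\le4\int_0^1\min(q,1-q)^2\,\tilde g'(q)^2dq\le64\int vp.\qedhere
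\]
\end{proof}

\subsection{The size of the preconditioner}

From now on $Y$ is generated by Algorithm~\ref{alg:prec}, one of Assumptions~\ref{ass:glm} and~\ref{ass:rel} holds, and
\begin{equation}\label{eq:ell}
\ell\ge C_0\log(2n\kappa\Gamma),\qquad \eta:=2^{-\ell/2},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Since $d\le n$, this makes $\eta^{-1/2}$ exceed any given polynomial in $\ell,d,n,\kappa,\Gamma$. We use that fact finitely many times. We may also assume $\ell\ge\max(65,1+\lceil\log_2n\rceil)$, so that Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:mass}
\sum_{k\in A_{r-1}}c_{k,r}\le d\ell.
\end{equation}

Let $F_k$ be the distribution function of $a_k^\top X$ for $X\sim\pi$, and define
\[
\cK:=\{x:\ 2\eta\le F_k(a_k^\top x)\le1-2\eta\ \text{ for all }k\}.
\]
Let $\cG$ be the event that $|a_k^\top(y_r-x)|\le\rho\delta_r$ for all $0\le r\le R$ and $k\in A_r$. Since $\delta_{r-1}=2\delta_r$, on $\cG$ we have
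\begin{equation}\label{eq:cap}
b_{k,r}\le\theta\delta_r\,\Delta_k(a_k^\top x,6\rho\delta_r),\qquad k\in A_{r-1}.
\end{equation}

\begin{lemma}\label{lem:core}
\begin{itemize}
\item[(i)] $\cK$ is a compact convex subset of $\cD$ with $\pi(\cK^c)\le4n\eta\le1/2$, and $(R+2)|x-z|_{B_0}^2\le1$ for all $x,z\in\cK$.
\item[(ii)] For every $x$, $\PP_x(\cG^c)\le2n(R+1)e^{-8\ell}$ and $\EE_x[\Lambda\mathbf 1_{\cG^c}]\preceq B_0$.
\item[(iii)] If $x\in\cK$, then $A_R=\emptyset$ on $\cG$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\cK$ is an intersection of closed slabs whose normals span $\RR^d$. Each slab has probability $1-4\eta$ and is contained in $\{a_k^\top x\in I_k\}$. By Chebyshev's inequality, $(a_k^\top(x-z))^2\le2\Gamma^2/\eta$ for $x,z\in\cK$. As $\delta_0^{-2}=\eta^4$, we obtain $|x-z|_{B_0}^2\le2n\Gamma^2\eta^3$, and \eqref{eq:ell} applies.

(ii) The set $A_r$ and the matrix $B_r$ are determined before $y_r$ is drawn. For $k\in A_r$, Lemma~\ref{lem:design} shows that $a_k^\top(y_r-x)$ is conditionally a centred Gaussian with variance at most $\delta_r^2$. A union bound, with $\rho^2/2=8\ell$, gives the first claim. The second follows from \eqref{eq:ell} and the deterministic bound $\Lambda\preceq\sum_{r\le R}3\cdot4^rB_0\preceq4\cdot16^\ell B_0$.

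(iii) Let $p_k=e^{-W_k}\le\Gamma$ be the density of $F_k$. Under either assumption, $U-\kappa^{-1}\varphi_k(a_k^\top\cdot)$ is convex on $\cD$. By Pr\'ekopa's theorem, $W_k-\varphi_k/\kappa$ is convex on the support of $p_k$. If $W_k'(t)>0$, then convexity gives $1-F_k(t)\le p_k(t)/W_k'(t)$, and there is a symmetric bound when $W_k'(t)<0$. So $|W_k'|\le\Gamma/\eta$ wherever $\eta\le F_k\le1-\eta$.

For $x\in\cK$ this region contains every point within $\eta/\Gamma$ of $a_k^\top x$. Hence $\Delta_k(a_k^\top x,\eta/\Gamma)\le2\kappa\Gamma/\eta$. Now $\delta_R=\eta^2$, and $6\rho\eta^2\le\eta/\Gamma$ by \eqref{eq:ell}. Therefore \eqref{eq:cap} gives $b_{k,R}\le2\theta\kappa\Gamma\eta\le1/n$ for every $k\in A_{R-1}$. All remaining terms start round $R$ at their caps and are retired.
\end{proof}

The next estimate shows that Algorithm~\ref{alg:prec} reveals little more about $x$ than the local geometry requires.

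\begin{proposition}\label{prop:size}
The measure $\pi_\cK$ satisfies \eqref{eq:weighted} with $H=Cd\ell^4$ under Assumption~\ref{ass:glm}, and with $H=C\kappa\ell^2$ under Assumption~\ref{ass:rel}.
\end{proposition}

\begin{proof}
Fix $x\in\cK$, write $\tau_k=a_k^\top x$, and work on $\cG$.

\emph{Under Assumption~\ref{ass:glm}.} Let $u\in\cM_x$, and put $u_k=|a_k^\top u|$ and $S_r=|u|_{B_r}^2$. By Lemma~\ref{lem:core}(i), $S_0\le1$. The second differences
\[
\beta_k:=\varphi_k(\tau_k+u_k)+\varphi_k(\tau_k-u_k)-2\varphi_k(\tau_k)=\int_0^{u_k}\Delta_k(\tau_k,s)\,ds
\]
are nonnegative and sum to at most $1$. For $r\ge1$ we have
\[
S_r=S_0+\sum_{k\in A_{r-1}}c_{k,r}\,(u_k/\delta_r)^2,
\]
and we split this sum in two.

By \eqref{eq:mass}, the terms with $u_k\le12\rho\delta_r$ contribute at most $144\rho^2d\ell=2304\,d\ell^2$.

If $u_k>12\rho\delta_r$, then $\beta_k\ge\frac12u_k\Delta_k(\tau_k,6\rho\delta_r)$, so \eqref{eq:cap} gives $c_{k,r}u_k/\delta_r\le2\theta\beta_k$. Moreover, since $k\in A_{r-1}$, Lemma~\ref{lem:design} gives
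\[
u_k\le|a_k|_{B_{r-1}^{-1}}\,|u|_{B_{r-1}}\le2\delta_r\sqrt{S_{r-1}}.
\]
These terms therefore contribute at most $4\theta\sqrt{S_{r-1}}$ in total.

As $\ell\ge65$, we have $1+2304\,d\ell^2\le36\,d\ell^3=\theta^2$. Hence
\[
S_r\le\theta^2+4\theta\sqrt{S_{r-1}},
\]
and $S_r\le25\theta^2$ for all $r$ by induction. Adding the contribution of $\cG^c$ from Lemma~\ref{lem:core}(ii), we find
\[
u^\top\bL(x)u\le25(R+1)\theta^2+1\le Cd\ell^4.
\]
The field $\bL$ is continuous by \eqref{eq:lik} and dominated convergence, so Lemma~\ref{lem:needle} applies.

\emph{Under Assumption~\ref{ass:rel}.} Let $\sigma_k=\varphi_k''(\tau_k)^{-1/2}$ and $k\in A_{r-1}$. If $6\rho\delta_r\le\sigma_k/2$, then the interval of radius $6\rho\delta_r$ about $\tau_k$ lies in $I_k$, and $\varphi_k''\le4\sigma_k^{-2}$ on it. In this case \eqref{eq:cap} gives
\[
c_{k,r}\delta_r^{-2}\le48\rho\theta\sigma_k^{-2}=960\rho^2\sigma_k^{-2}.
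\]
Otherwise $c_{k,r}\delta_r^{-2}\le2\delta_r^{-2}\le288\rho^2\sigma_k^{-2}$. Hence $B_r\preceq B_0+960\rho^2\nabla^2\Psi(x)$ on $\cG$. With Lemma~\ref{lem:core}(ii), this yields
\[
\bL(x)\preceq C\kappa\ell^2\big(\nabla^2U(x)+(R+2)B_0\big).
\]
Fix $x_0\in\cK$ and apply \eqref{eq:BL} on $\cK$ to $W=U+\frac12(R+2)|\cdot-x_0|_{B_0}^2$. By Lemma~\ref{lem:core}(i), $0\le W-U\le1/2$ on $\cK$. The inequality therefore transfers to $\pi_\cK$ at the cost of a factor $e^{1/2}$.
\end{proof}

\subsection{The acceptance step}

It remains to show that the crumbs reveal enough for the linearized proposal to be accurate. The centre $m$ pools observations whose weights depend on earlier noise, so it may be biased in a way that is hard to bound for a fixed $x$. The following lemma avoids the issue, because it assumes nothing about the centre of the Gaussian.

\begin{lemma}\label{lem:weight}
Let $\gamma$ be a Gaussian measure with precision $Q$, and let $\tilde\pi$ be a probability measure with density $w\propto e^{-V}$ with respect to $\gamma$. Let $\cC$ be a closed set with $\tilde\pi(\cC)\ge1/2$, and let $\cC^+$ be its closed $\rho$-neighbourhood in $|\cdot|_Q$, where $\rho\ge5$. If $V$ is finite and $\rho^{-1}$-Lipschitz on $\cC^+$ for $|\cdot|_Q$, then
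\[
\tilde\pi(\cC\cap\{w>15\})\le6e^{-\rho^2/4}.
\]
\end{lemma}

\begin{proof}
After an affine change of variables we may take $\gamma$ to be standard. Let $\psi=(1-\operatorname{dist}(\cdot,\cC)/\rho)_+\sqrt w$. This function is locally Lipschitz, vanishes outside $\cC^+$, and satisfies $|\nabla\psi|\le\frac3{2\rho}\sqrt w$ and $\int\psi^2d\gamma\ge1/2$. The Cauchy--Schwarz and Gaussian Poincar\'e inequalities give
\[
\gamma(\cC^+)\int\psi^2d\gamma\ge\Big(\int\psi\,d\gamma\Big)^2\ge\int\psi^2d\gamma-\frac9{4\rho^2}.
\]
Thus $\gamma(\cC^+)\ge1-9/(2\rho^2)\ge3/4$.

Extend $V$ from $\cC^+$ to a $\rho^{-1}$-Lipschitz function $\tilde V$ on $\RR^d$, and add a constant to both so that $\int\tilde Vd\gamma=0$. By Gaussian concentration, $\gamma(\pm\tilde V>1)\le e^{-\rho^2/2}\le1/4$ and $\int e^{-2\tilde V}d\gamma\le e^{2/\rho^2}$. In particular $\gamma(\cC^+\cap\{\tilde V\le1\})\ge1/2$, so $\int e^{-V}d\gamma\ge1/(2e)$. It follows that $w\le2e^{1-\tilde V}$ on $\cC$. Since $15>2e^2$,
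\[
\tilde\pi(\cC\cap\{w>15\})\le2e\int_{\{\tilde V<-1\}}e^{-\tilde V}d\gamma\le2e\cdot e^{1/\rho^2}e^{-\rho^2/4}\le6e^{-\rho^2/4}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:accept}
Let $X\sim\pi$ and $Y\sim\PP_X$. For every bounded $f$,
\[
\EE\Var(f(X)\mid Y)\le4\,\cE(P_\ell,f)+32(1+h^{-1})\,n\eta\,\osc(f)^2.
\]
\end{proposition}

\begin{proof}
Draw $y_*\sim\cN(X,h\Lambda^{-1})$, and let $Y'=(Y,y_*)$, $w$ and $V$ be as in \eqref{eq:w}.

\emph{Step 1: a region that contains $X$.} Suppose that $A_R=\emptyset$, and let $r(k)$ be the round in which term $k$ was retired. Write
\[
\omega_k=\delta_{r(k)},\qquad t_k=a_k^\top y_{r(k)-1},\qquad D_k=\Delta_k(t_k,4\rho\omega_k),\qquad c_k=c_{k,r(k)}=\theta\omega_kD_k\le2.
\]
Since $k\in A_{r(k)-1}$, Lemma~\ref{lem:design} and \eqref{eq:mass} give
\begin{equation}\label{eq:retired}
a_k^\top\Lambda^{-1}a_k\le4\omega_k^2,\qquad \sum_kc_k\omega_k^{-2}a_ka_k^\top\preceq\Lambda,\qquad \sum_kc_k\le2d\ell^2.
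\end{equation}
For $j=1,2$ let $\cC_j=\{z:|a_k^\top z-t_k|\le2j\rho\omega_k\text{ for all }k\}$. Every $D_k$ is finite, so $\cC_2\subset\cD$. If $A_R=\emptyset$ and $y_*\in\cC_2$, put
\[
\cC=\cC_1\cap\big\{z:|z-y_*|_\Lambda\le\sqrt h\,(\sqrt d+\rho)\big\}.
\]
Otherwise put $\cC=\emptyset$. This convex set is a function of $Y'$. By \eqref{eq:retired} and $Q\succeq\Lambda$, its neighbourhood $\cC^+$ lies in $\cC_2$.

If $X\in\cK$ and $\cG$ holds, then $A_R=\emptyset$ by Lemma~\ref{lem:core}(iii), and $X\in\cC_1$. Given such $X$ and $Y$, the event $y_*\notin\cC_2$ has probability at most $2ne^{-8\ell}$, by \eqref{eq:retired} and $h\le1$. The event $|X-y_*|_\Lambda>\sqrt h(\sqrt d+\rho)$ has probability at most $e^{-8\ell}$. With Lemma~\ref{lem:core} and \eqref{eq:ell}, we conclude that
\begin{equation}\label{eq:inC}
\PP(X\notin\cC)\le5n\eta.
\end{equation}

\emph{Step 2: $V$ is $\rho^{-1}$-Lipschitz on $\cC^+$.} Assume that $\cC\ne\emptyset$. Under Assumption~\ref{ass:glm}, $\varphi_k'(a_k^\top z)$ varies by at most $D_k$ as $z$ ranges over $\cC_2$, and $y_*\in\cC_2$. So for $z,z+u\in\cC_2$, the Cauchy--Schwarz inequality and \eqref{eq:retired} give
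\[
|V(z+u)-V(z)|\le\sum_kD_k|a_k^\top u|=\frac1\theta\sum_kc_k\frac{|a_k^\top u|}{\omega_k}\le\frac{\sqrt{2d\ell^2}}\theta\,|u|_\Lambda\le\frac{|u|_Q}\rho.
\]

Under Assumption~\ref{ass:rel}, let $L=4\rho\omega_k$, and let $\sigma$ be the minimum of $(\varphi_k'')^{-1/2}$ on $[t_k-L,t_k+L]$. Self-concordance gives
\[
D_k\ge\int_0^L\frac{ds}{(\sigma+s)^2}=\frac L{\sigma(\sigma+L)}.
\]
If $\sigma\le L$, this yields $LD_k\ge1/2$, which contradicts $LD_k=4\rho c_k/\theta\le2/5$. So $\sigma>L$, and $\sigma^{-2}\le2D_k/L\le c_k\omega_k^{-2}$. By \eqref{eq:retired}, $0\preceq\nabla^2U\preceq\nabla^2\Psi\preceq\Lambda$ on $\cC_2$. Since $Q\succeq\Lambda/h$, every $z\in\cC^+$ satisfies
\[
|\nabla V(z)|_{Q^{-1}}\le\sqrt h\,|z-y_*|_\Lambda\le h(\sqrt d+2\rho)\le3h\rho\sqrt d=\rho^{-1}.
\]

\emph{Step 3: one Metropolis--Hastings move.} Call $Y'$ good if $\pi_{Y'}(\cC)\ge1/2$. By \eqref{eq:inC} and Markov's inequality, $Y'$ fails to be good with probability at most $10n\eta$. Lemma~\ref{lem:weight} and \eqref{eq:inC} then give
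\[
\PP\big(Y'\text{ is not good, or }w(X)>15\big)\le15n\eta+6e^{-4\ell}\le16n\eta.
\]
For good $Y'$, the flux of accepted moves is $\pi_{Y'}(dz)\pi_{Y'}(dz')/\max(w(z),w(z'))$. Let $g(\cdot,Y)$ be any measurable family of functions with oscillation at most $\osc(f)$. Write $\Var_{\pi_{Y'}}(g)$ as a double integral, and split it according to whether $\max(w(z),w(z'))\le15$. Averaging over $Y'$ gives
\begin{equation}\label{eq:one}
\EE\Var_{\pi_{Y'}}(g)\le15\,\EE\,\cE_Y(K_Y,g)+16n\eta\osc(f)^2,
\end{equation}
where $\cE_Y$ is the Dirichlet form with respect to $\pi_Y$.

\emph{Step 4: $N$ moves.} Fix $Y$, and apply Proposition~\ref{prop:fisher} to $\pi_Y$ and the single crumb $y_*$, whose precision is $\Lambda/h$. By \eqref{eq:post} and \eqref{eq:BL} we may take $H=1/h$. Therefore
\[
\EE\Var_{\pi_Y}(g)\le(1+h^{-1})\,\EE\Var_{\pi_{Y'}}(g).
\]
Let $v_j=\EE\Var_{\pi_Y}(K_Y^jf)$. Positivity of $K_Y$, together with \eqref{eq:one} for $g=K_Y^jf$, gives
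\[
v_{j+1}\le\Big(1-\frac1{15(1+h^{-1})}\Big)v_j+\frac{16n\eta}{15}\osc(f)^2.
\]
By the choice of $N$ we have $v_N\le v_0/2+16(1+h^{-1})n\eta\osc(f)^2$. Finally,
\[
\cE(P_\ell,f)=v_0-\EE\Cov_{\pi_Y}(f,K_Y^Nf)\ge\tfrac12(v_0-v_N),
\]
and the result follows.
\end{proof}

\subsection{Convergence of the sequentially randomized kernel}

We can now state the main results. In both, $P_\ell$ is the kernel of Algorithm~\ref{alg:mh} with the parameters \eqref{eq:par}, and $C_0$ and $C$ are absolute constants.

\begin{theorem}\label{thm:main}
Let $\pi\propto\exp(-\sum_{k=1}^n\varphi_k(a_k^\top x))$ with arbitrary convex $\varphi_k$, as in Assumption~\ref{ass:glm}. If $\ell\ge C_0\log(2n\Gamma)$, then for all bounded $f$,
\[
\Var_\pi(f)\le C\,d\,\ell^4\,\cE(P_\ell,f)+2^{-\ell/4}\osc(f)^2.
\]
One iteration uses $O(\ell\log2n)$ weighted Gram matrix factorizations and $O(\ell)$ evaluations of each $\varphi_k$ and $\varphi_k'$.
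\end{theorem}

\begin{theorem}\label{thm:rel}
Under Assumption~\ref{ass:rel}, if $\ell\ge C_0\log(2n\kappa\Gamma)$, then for all bounded $f$,
\[
\Var_\pi(f)\le C\,\kappa\,\ell^2\,\cE(P_\ell,f)+2^{-\ell/4}\osc(f)^2.
\]
One iteration uses $O(\ell\log2n)$ weighted Gram matrix factorizations, $O(\ell)$ evaluations of each $\varphi_k'$, and $O(\ell\sqrt d)$ evaluations of $U$ and $\nabla U$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rel}]
Let $H$ be as in Proposition~\ref{prop:size}, and let $X\sim\pi$. Centring $f$ at its mean under $\pi_\cK$ gives
\[
\Var_\pi(f)\le\pi(\cK)\Var_{\pi_\cK}(f)+4n\eta\osc(f)^2.
\]
A mean conditional variance is a minimal mean squared error. Proposition~\ref{prop:fisher} therefore gives
\[
\pi(\cK)\Var_{\pi_\cK}(f)\le(1+H)\inf_\psi\EE\big[\mathbf 1_\cK(X)(f(X)-\psi(Y))^2\big]\le(1+H)\,\EE\Var(f(X)\mid Y).
\]
By Proposition~\ref{prop:accept}, \eqref{eq:wpi} holds with
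\[
s=4(1+H),\qquad \beta=\big(4+32(1+H)(1+h^{-1})\big)n\eta.
\]
By \eqref{eq:ell}, $\beta\le\eta^{1/2}=2^{-\ell/4}$. The costs were counted after Lemma~\ref{lem:design}.
\end{proof}

\begin{corollary}[Mixing from a warm start]\label{cor:mix}
Let $d\nu/d\pi\le M$ and $\varepsilon\in(0,1)$, and take $\ell=\lceil C\log(2n\kappa\Gamma M/\varepsilon)\rceil$. Then $\|\nu P_\ell^j-\pi\|_{TV}\le\varepsilon$ for
\[
j\ge Cd\ell^4\log(2M/\varepsilon)\ \text{ under Assumption \ref{ass:glm}},\qquad j\ge C\kappa\ell^2\log(2M/\varepsilon)\ \text{ under Assumption \ref{ass:rel}}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rev} we may apply \eqref{eq:decay} to $f=d\nu/d\pi$. This gives $\chi^2(\nu P_\ell^j\,\|\,\pi)\le Me^{-j/s}+2^{-\ell/4}M^2\le\varepsilon^2$.
\end{proof}

The one remaining parameter is a scalar, so it can be removed by the auxiliary-variable construction of \citet{grazzi2026}.

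\begin{corollary}[No tuning]\label{cor:free}
Let $\overline P=\sum_{\ell\ge1}\mu_\ell P_\ell$, where $\mu_\ell\propto\ell^{-3}$. Under Assumption~\ref{ass:glm}, for every $\beta\in(0,1)$ the kernel $\overline P$ satisfies \eqref{eq:wpi} with $s=Cd\log^7(2n\Gamma/\beta)$. Under Assumption~\ref{ass:rel} it does so with $s=C\kappa\log^5(2n\kappa\Gamma/\beta)$. It uses $O(\log2n)$ factorizations per iteration on average.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:design} and~\ref{lem:rev} hold for every $\ell\ge1$. So $\overline P$ is $\pi$-reversible and $\cE(\overline P,f)\ge\mu_\ell\,\cE(P_\ell,f)$. Take $\ell=\lceil C\log(2n\kappa\Gamma/\beta)\rceil$. The last claim holds because $\sum_\ell\ell\mu_\ell<\infty$.
\end{proof}

\section{Examples}

All iteration counts below are from a warm start, and $\tO$ hides powers of $\log(2n\kappa\Gamma M/\varepsilon)$.

\begin{example}[Regression models]
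Assumption~\ref{ass:glm} covers logistic, probit, Poisson and quantile regression, with a flat, Gaussian, Laplace or fused Laplace prior and any linear inequality constraints, provided that the posterior is proper. A Gaussian prior contributes $d$ quadratic terms. Corollary~\ref{cor:mix} gives $\tO(d)$ iterations in every case. Collinear covariates, imbalanced or nearly separated data, and large counts affect this number only through $\log\Gamma$. In particular, the result applies to the Poisson regression benchmark of \citet{grazzi2026}, whose potential has no globally Lipschitz gradient.
\end{example}

\begin{example}[Polytopes]
If each $\varphi_k$ vanishes on $I_k$, then $\pi$ is uniform on a polytope. Every cap $b_k$ is $0$ or $\infty$, and a proposal is accepted exactly when it is feasible. The kernel mixes in $\tO(d)$ iterations. For the polytope of Proposition~\ref{prop:lower}, described with the $a_k$ scaled so that $\Gamma=1$, Theorem~\ref{thm:main} gives \eqref{eq:wpi} with $\beta=1/100$ and $s=O(d\log^42d)$. Every independent randomization requires $s\ge cd^2$.
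\end{example}

\begin{example}[Self-concordant models]
Quadratics are self-concordant, and so is $\varphi(t)=bt-y\log t$ for $y\ge1$. The latter arises from Gamma priors with shape at least $2$, and from positive Poisson counts under the identity link. If $U$ is a sum of such terms, then Theorem~\ref{thm:rel} applies with $\kappa=1$. The whole run takes $\tO(1)$ iterations and $\tO(nd^2)$ arithmetic operations, which is the cost of a polylogarithmic number of weighted regressions.
\end{example}

\begin{example}[Diagonal preconditioners]
If $a_1,\dots,a_d$ are the coordinate vectors and $n=d$, then every matrix in Algorithm~\ref{alg:prec} is diagonal and costs $O(d)$ to handle. The potential in Assumption~\ref{ass:rel} may still couple all the coordinates, and each of the $d$ local scales $\varphi_k''(x_k)^{-1/2}$ may vary with position. Theorem~\ref{thm:rel} gives $\tO(\kappa\sqrt d)$ gradient evaluations, with $\tO(d)$ further operations for each.
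\end{example}

\section{Discussion}

Whether a random preconditioner helps in high dimensions depends on how it is drawn. Drawn independently of the state, it cannot improve on $d^2$ for general polytopes. Drawn sequentially, it gives $\tO(d)$ from a warm start for every sum of convex functions of linear forms. Proposition~\ref{prop:fisher} uses neither convexity nor the form of Algorithm~\ref{alg:prec}. It suggests a general design rule: choose crumbs that make the conditional law nearly Gaussian while keeping their expected total precision small.

The results have three limitations. First, we prove weak Poincar\'e inequalities and warm-start bounds, and not a spectral gap for $P_\ell$. The acceptance step is controlled only on average under $\pi$, so we obtain no comparable bound from a point far in the tails. Second, the algorithm must be given the decomposition $\Psi$. Third, the constants and logarithms were chosen to keep the proofs short, and we have not tested the method numerically.

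We do not know whether the factor $d$ in Theorem~\ref{thm:main} can be reduced at a similar cost per iteration. It would also be useful to find sequential rules for targets that are not log-concave, such as hierarchical models with many local scale parameters, for which a weighted Poincar\'e inequality may still hold.

\begin{thebibliography}{99}\small

\bibitem[Andrieu et~al.(2022)]{andrieu2022} Andrieu C, Lee A, Power S, Wang AQ (2022) Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. Ann Statist 50:3592--3618.

\bibitem[Ascolani and Zanella(2025)]{ascolani2025} Ascolani F, Zanella G (2025) Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv preprint.

\bibitem[Ball(1991)]{ball1991} Ball K (1991) Shadows of convex bodies. Trans Amer Math Soc 327:891--901.

\bibitem[Bou-Rabee et~al.(2024)]{bourabee2024} Bou-Rabee N, Carpenter B, Marsden M (2024) GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv preprint.

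\bibitem[Brascamp and Lieb(1976)]{brascamp1976} Brascamp HJ, Lieb EH (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J Funct Anal 22:366--389.

\bibitem[Chen et~al.(2022)]{ccsw2022} Chen Y, Chewi S, Salim A, Wibisono A (2022) Improved analysis for a proximal algorithm for sampling. In: Conference on Learning Theory.

\bibitem[Chen et~al.(2018)]{cdwy2018} Chen Y, Dwivedi R, Wainwright MJ, Yu B (2018) Fast MCMC sampling algorithms on polytopes. J Mach Learn Res 19.

\bibitem[Chen and Eldan(2022)]{cheneldan2022} Chen Y, Eldan R (2022) Localization schemes: a framework for proving mixing bounds for Markov chains. In: Symposium on Foundations of Computer Science.

\bibitem[Cohen et~al.(2019)]{cohen2019} Cohen MB, Cousins B, Lee YT, Yang X (2019) A near-optimal algorithm for approximating the John ellipsoid. In: Conference on Learning Theory.

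\bibitem[Eldan(2013)]{eldan2013} Eldan R (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom Funct Anal 23:532--569.

\bibitem[Fan et~al.(2023)]{fan2023} Fan J, Yuan B, Chen Y (2023) Improved dimension dependence of a proximal algorithm for sampling. In: Conference on Learning Theory.

\bibitem[Gatmiry et~al.(2024)]{gatmiry2024} Gatmiry K, Kelner J, Vempala SS (2024) Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. In: Conference on Learning Theory.

\bibitem[Girolami and Calderhead(2011)]{girolami2011} Girolami M, Calderhead B (2011) Riemann manifold Langevin and Hamiltonian Monte Carlo methods. J R Stat Soc B 73:123--214.

\bibitem[Gopi et~al.(2023)]{gopi2023} Gopi S, Lee YT, Liu D, Shen R, Tian K (2023) Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In: Conference on Learning Theory.

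\bibitem[Grazzi et~al.(2026)]{grazzi2026} Grazzi S, Livingstone S, Riou-Durand L (2026) On randomized step sizes in Metropolis--Hastings algorithms. arXiv:2601.19710.

\bibitem[Hird and Livingstone(2025)]{hird2025} Hird M, Livingstone S (2025) Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. J Mach Learn Res 26(119):1--51.

\bibitem[Hird et~al.(2026)]{hird2026} Hird M, Maire F, Negrea J (2026) A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.

\bibitem[Kannan et~al.(1995)]{kls1995} Kannan R, Lov\'asz L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput Geom 13:541--559.

\bibitem[Kannan and Narayanan(2012)]{kannan2012} Kannan R, Narayanan H (2012) Random walks on polytopes and an affine interior point method for linear programming. Math Oper Res 37:1--20.

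\bibitem[Kashin(1977)]{kashin1977} Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. Izv Akad Nauk SSSR Ser Mat 41:334--351.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960} Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. Canad J Math 12:363--366.

\bibitem[Kook and Vempala(2024)]{kook2024} Kook Y, Vempala SS (2024) Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In: Conference on Learning Theory.

\bibitem[Kook and Vempala(2026)]{kook2026} Kook Y, Vempala SS (2026) A unified complexity bound for logconcave sampling. arXiv:2606.12694.

\bibitem[Laddha et~al.(2020)]{laddha2020} Laddha A, Lee YT, Vempala SS (2020) Strong self-concordance and sampling. In: Symposium on Theory of Computing.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} Lattimore T, Szepesv\'ari C (2020) Bandit Algorithms. Cambridge University Press.

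\bibitem[Lee and Zhang(2024)]{leezhang2024} Lee H, Zhang K (2024) Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv preprint.

\bibitem[Lee et~al.(2021)]{lst2021} Lee YT, Shen R, Tian K (2021) Structured logconcave sampling with a restricted Gaussian oracle. In: Conference on Learning Theory.

\bibitem[Lee and Vempala(2018)]{leevempala2018} Lee YT, Vempala SS (2018) Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In: Symposium on Theory of Computing.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007} Lov\'asz L, Vempala SS (2007) The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30:307--358.

\bibitem[Neal(2003)]{neal2003} Neal RM (2003) Slice sampling. Ann Statist 31:705--767.

\bibitem[Qin(2026)]{qin2026} Qin Q (2026) A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

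\bibitem[Schneider(2014)]{schneider2014} Schneider R (2014) Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press.

\bibitem[Srinivasan et~al.(2025)]{srinivasan2025} Srinivasan V, Wibisono A, Wilson A (2025) High-accuracy sampling from constrained spaces with the Metropolis-adjusted preconditioned Langevin algorithm. In: Algorithmic Learning Theory.

\bibitem[Thompson and Neal(2010)]{thompson2010} Thompson MB, Neal RM (2010) Covariance-adaptive slice sampling. Technical report, University of Toronto.

\bibitem[Titsias and Papaspiliopoulos(2018)]{titsias2018} Titsias MK, Papaspiliopoulos O (2018) Auxiliary gradient-based sampling algorithms. J R Stat Soc B 80:749--767.

\bibitem[Vaaler(1979)]{vaaler1979} Vaaler JD (1979) A geometric inequality with applications to linear forms. Pacific J Math 83:543--553.

\bibitem[Wu et~al.(2022)]{wu2022} Wu K, Schmidler S, Chen Y (2022) Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. J Mach Learn Res 23.

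\end{thebibliography}
\end{document}
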